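# Universality and Exponential Speedup of Quantum Hamiltonian Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Hamiltonian Descent (QHD) is a quantization of accelerated gradient descent that was first benchmarked on non-convex quadratic programs with box constraints. It has remained open whether QHD is ever much faster than all classical algorithms on such problems. We prove that QHD, with the Nesterov schedule and a fixed product initial state, is universal on this class. Any quantum circuit that solves an NP search problem can be compiled into a sparse box-constrained quadratic program whose global minimizers encode the solutions, and which QHD minimizes in polynomial time. Hence QHD has a superpolynomial advantage on explicit quadratic programs unless factoring is classically easy. We also prove an unconditional separation. There are smooth objectives in dimension $d$, with $C^2$ norm and inverse accuracy at most $L$, that QHD minimizes in time $\mathrm{poly}(L)$, while every classical algorithm needs $L^{\Omega(d)}$ queries. This matches grid search up to the constant in the exponent. The previous separation was subexponential and used a modified Hamiltonian. Both results rest on one mechanism: damping turns the zero-point motion of a constrained variable into an accurate clock.

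---

Leng, Hickman, Li and Wu [1] introduced QHD in the hope that quantizing the whole trajectory of a gradient method would give better solutions on non-convex problems. Their main evidence was an experiment on sparse quadratic programs (QPs) with box constraints. There QHD beat several local solvers but lost to branch-and-bound. This left two questions. Can QHD beat every efficient classical algorithm on QPs? And how large can its advantage be on general smooth objectives?

Later work gave partial answers. Real-space quantum dynamics efficiently minimizes several families that defeat standard solvers [2, 3]. No superpolynomial lower bound against all classical algorithms is known for these families, and some have fast classical algorithms [3, 4]. The closest result is due to Leng, Wu, Wu and Zheng [5]. They construct black-box objectives that need $\exp(d^{\Omega(1)})$ classical queries and are minimized efficiently by QHD with an extra time-dependent potential. Zheng [6] obtains a subexponential black-box separation for plain adiabatic optimization over bit strings.

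Universality is known for adiabatic computation [7], for time-independent Schrödinger operators with non-quadratic potentials [8], and for Ising machines with a non-monotone, circuit-dependent schedule [9]. These results do not make the dynamics minimize a classical objective. Factoring can also be written as an optimization problem [10], but the solver is then Shor's algorithm. We obtain superpolynomial speedups from QHD itself, which is given nothing but the objective.

## Two speedups for a fixed algorithm

Throughout, QHD on $f:[0,1]^d\to\mathbb R$ means the evolution

$$
i\,\partial_t\Psi=\Big[\frac{2}{t^3}\Big(-\frac12\Delta\Big)+2t^3f(x)\Big]\Psi,\qquad \Psi(t_0)=\prod_{i=1}^d\sqrt2\sin(\pi x_i), \tag{1}
$$

with vanishing boundary values, followed by a position measurement $X_T$ at time $T$. This is the Nesterov schedule of [1], started in the ground state of the kinetic operator. Our guarantees hold for every $t_0$ below an inverse polynomial and every $T$ above a polynomial, so neither time needs tuning. At polynomial values of $1/t_0$ and $T$, the evolution has polynomial gate and query cost (Proposition 3).

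The first result concerns **explicit quadratic programs** (Theorem 2). Take a quadratic objective $G$ and any quantum circuit that outputs a minimizing vertex of $G$ with probability $p$. We construct a larger box-constrained QP that reduces to a multiple of $G$ when the added variables are minimized out. QHD solves it with probability at least $p-\delta$. The coefficients are polynomially bounded and sparsity is preserved. In particular, QHD factors integers by minimizing QPs with $O(1)$ nonzero Hessian entries per row (Corollary 1).

The second result concerns **smooth black-box objectives** (Theorem 3). QHD can take time $L^{O(1)}$, with an exponent independent of $d$, on a family where classical algorithms need $L^{\Omega(d)}$ queries. For $L=\mathrm{poly}(d)$, the separation is $\mathrm{poly}(d)$ against $d^{\Omega(d)}$. Grid search uses $L^{O(d)}$ queries, so the classical exponent has the largest possible order.

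## A clock made of zero-point motion

Put $\sigma=t^{-2}$. A variable $u$ with objective $Ku$ is pressed against the wall $u=0$. Its zero-point motion keeps it at a mean distance proportional to $\sigma K^{-1/3}$. A bilinear term $-Auy$ therefore exerts a force proportional to $\sigma$ on a second variable $y$. We call $u$ a **clock** and $y$ a **mediator**.

We arrange for this force to carry the mediator from one wall to the other during a chosen time interval. A mediator at a wall is pinned. In the interior it responds to a coupling $\sqrt\Lambda\,\ell(x)y$, where $\Lambda$ is its stiffness. Two mediators with opposite couplings then produce the potential $-\ell(x)^2$ during the interval and almost nothing outside it. A fixed objective thus applies a programmed sequence of pulses to the variables $x$. If each $\ell$ is affine, the objective is quadratic.

The original objective $G$ is given a small weight, so that it does not disturb the pulses. Since $\int^\infty t^{-3}dt$ is finite, the wave packet stops spreading, and we time it to stop at a minimizer of $G$. It remains to show that it stays there. A direct energy bound fails, because the zero-point energy of the added variables far exceeds the barriers of $G$. We follow each added variable until its zero-point energy has been drained, and only then use monotonicity of the energy (Theorem 1).

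Several ingredients come from earlier work. An auxiliary register is used to remove time dependence in [5], and mediator gadgets are standard in Hamiltonian complexity [11]. Our gates use wave-packet revivals [12] and the Talbot-effect logic of [13]. The black-box instances are based on Forrelation [14].

## Conclusions

For NP search problems, QHD on sparse box-constrained QPs is as powerful as general quantum computation. On smooth objectives it can avoid a curse of dimensionality that no classical algorithm avoids. In the three-phase picture of [1], both speedups occur when stiff variables are already descending while the others are still in the kinetic phase.

The instances are engineered, the polynomials have large degree, and the accuracy is inverse polynomial relative to the range of $f$, as in [5]. Our theorems concern equation (1). They do not cover its Ising relaxation or random QPs.

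---

# Supplementary Materials

## A. Elimination of fast variables

**Notations.** Let $Q_n=[0,1]^n$ and $S_n=\prod_i\sqrt2\sin(\pi x_i)$. Let $U_\theta=e^{i\theta\Delta/2}$, with Dirichlet boundary conditions. We write $\|\cdot\|$ for the $L^2$ norm, $\|v\|_{H^2}=\|v\|+\|\nabla v\|+\|\Delta v\|$, and $\|g\|_{C^2}$ for the largest supremum of a partial derivative of order at most two. Also $\operatorname{osc}g=\sup g-\inf g$, taken over space, and $\operatorname{dist}(v,w)=\min_\vartheta\|v-e^{i\vartheta}w\|$. Distances between states are measured by $\operatorname{dist}$. The letters $C,c$ denote positive absolute constants.

### A.1 Time dilation and energy

In the variable $\sigma=t^{-2}$, which decreases to $0$ as time passes, equation (1) becomes

$$
-i\,\partial_\sigma\psi=\big(-\tfrac12\Delta+\sigma^{-3}F\big)\psi \tag{A.1}
$$

with $F=f$. We also allow $F$ to depend on $\sigma$, and say that $\psi$ *evolves under* $F$. All objectives are $C^2$ in space and piecewise $C^1$ in $\sigma$. All states lie in $H_0^1$. Define

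$$
E_F(\sigma,\psi)=\tfrac12\sigma^3\|\nabla\psi\|^2+\langle F\rangle_\psi .
$$

We use three standard facts.

* **(F1)** Along (A.1), $dE_F/d\sigma=\frac32\sigma^2\|\nabla\psi\|^2+\langle\partial_\sigma F\rangle$. As time passes, $E_F$ therefore grows at rate at most $\langle|\partial_\sigma F|\rangle$. Also, $\sigma^{-3}E_F$ changes by at most the total variation of $\sigma^{-3}F$ in the supremum norm.
* **(F2)** Suppose $\xi$ solves (A.1) up to a real scalar multiple of $\xi$ and a remainder $r$. By Duhamel's formula, its distance from an exact solution grows by at most $\int\|r\|\,d\sigma$. In particular, replacing $F$ by $F'$ costs at most $\int\sigma^{-3}\operatorname{osc}(F-F')\,d\sigma$.
* **(F3)** $\|(U_\theta-1)v\|\le\min(\sqrt\theta\,\|\nabla v\|,\ \theta\|\Delta v\|)$.

**Remark 1.** Every schedule of [1] with $\dot\beta_t=\dot\gamma_t=e^{\alpha_t}$ gives (A.1), with $\sigma=e^{-\gamma_t}$ and $F$ a constant multiple of $f$. After this rescaling, our results hold for any such schedule that covers the required range of $\sigma$.

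### A.2 One variable in a convex quadratic potential

Let $h=-\frac12\partial_w^2+V$ on $[0,1]$, where $V=\frac12\alpha w^2+\beta w$ and $\alpha\ge0$. Let $w_0$ minimize $V$ on $[0,1]$, and set

$$
p=|V'(w_0)|,\qquad \lambda=1/\max(1,\alpha^{1/4},p^{1/3}).
$$

Let $e$ be the ground energy and $\varphi>0$ the normalized ground state. Let $R$ equal $(h-e)^{-1}$ on $\varphi^\perp$ and $0$ on $\varphi$. Let $a$ be the Dirichlet ground energy of $-\frac12\partial_w^2+w$ on the half-line.

**Lemma 1.**

1. We have $0\le e-V(w_0)\le C\lambda^{-2}$ and $\langle|w-w_0|\rangle_\varphi\le C\lambda$. The spectral gap is at least $c\lambda^{-2}$.
2. Add $\frac12\alpha'(w-w_0)^2+\beta'(w-w_0)$ to $V$, with complex $|\alpha'|\le c\alpha$ and $|\beta'|\le c\lambda^{-3}$. With $w_0$ and $\lambda$ held fixed, the quantities $\varphi$, $\lambda^2(e-V(w_0))$ and $\lambda^{-2}R$ continue analytically and remain bounded by $C$.
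3. If $\alpha=0$ and $\beta\ge1$, then $|e-a\beta^{2/3}|\le C\beta^{-2}$. If $w_0$ has distance $D$ from $\{0,1\}$ and $D^2\sqrt\alpha\ge1$, then $|e-V(w_0)-\frac12\sqrt\alpha|\le CD^{-2}\exp(-cD^2\sqrt\alpha)$.

*Proof.* On $[0,1]$ we have $V(w)-V(w_0)=\frac12\alpha(w-w_0)^2+p|w-w_0|$. Substituting $w=w_0+\lambda z$ turns $\lambda^2(h-V(w_0))$ into

$$
\hat h=-\tfrac12\partial_z^2+\hat V,\qquad \hat V=\tfrac12\hat\alpha z^2+\hat p|z|,\qquad \hat\alpha,\hat p\le1,
$$

on an interval of length $1/\lambda\ge1$ containing $0$. Either this length is $1$, or $\hat\alpha=1$, or $\hat p=1$. In each case $|z|\le1+\hat V$.

A sine on a unit subinterval containing $0$ shows that the ground energy of $\hat h$ is at most $7$. Hence $\langle|z|\rangle\le8$. The ground state of a convex potential on an interval is log-concave [15]. A log-concave density on the line satisfies $\operatorname{Var}z\le C\langle|z|\rangle^2$ [16], and $\operatorname{Var}g\le12\operatorname{Var}(z)\langle g'^2\rangle$ for every $g$ [17]. The gap of $\hat h$ equals $\inf_g\frac12\langle g'^2\rangle/\operatorname{Var}g$, so it is at least $c$. This proves part 1.

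After rescaling, the perturbation in part 2 has modulus at most $2c(1+\hat V)$, which is at most $2c(1+\hat h)$ as a form. Take a circle of fixed radius, less than half the gap, around the ground energy. For small $c$, the Neumann series of the resolvent converges uniformly on this circle. Contour integrals give an analytic and bounded eigenvalue, reduced resolvent and spectral projection $\Pi$, with $\Pi$ close to its unperturbed value. The continued eigenvector is $\Pi\varphi/(\int(\Pi\varphi)^2)^{1/2}$.

For part 3, let $\phi$ be the Airy ground state on the half-line or the Gaussian ground state on the line. Its energy is a lower bound on $e$, by domain monotonicity. Multiplying $\phi$ by a cutoff $g$ raises its Rayleigh quotient by exactly $\|g'\phi\|^2/(2\|g\phi\|^2)$. The Airy and Gaussian tail bounds give the claims. ∎

### A.3 A uniform Born–Oppenheimer estimate

Consider slow variables $q$ in a box, fast variables $w_j\in[0,1]$, and the objective

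$$
F=F_0(q)+\sum_j\Big[\tfrac12\Gamma w_j^2+(b_j(q)-v_j\sigma)w_j\Big],\qquad \Gamma,v_j\ge0 .
$$

Suppose $b_j$ takes values in an interval $J_j$ of length at most $M$, and $|\nabla b_j|,|\Delta b_j|\le M$. Let $e_j(\sigma,b)$ and $\varphi_j(\sigma,b)$ be given by Section A.2 with $\alpha=\sigma^{-3}\Gamma$ and $\beta=\sigma^{-3}(b-v_j\sigma)$. Let $\lambda_j(\sigma)$ be the supremum of $\lambda$ over $b\in J_j$, and put

$$
\mu_j=(\lambda_j/\sigma)^3,\qquad \nu_j=\sigma^{-1}+v_j\mu_j .
$$

At a given $(\sigma,b)$, define $\mu,\nu$ in the same way from the local value of $\lambda$. Complex changes of $\sigma$ by $c/\nu$ and of $b$ by $c/\mu$ alter $\alpha$ by at most $Cc\alpha$. They alter $V'(w_0)$ by at most $Cc(p+\sigma^{-3}/\mu)\le Cc\lambda^{-3}$. Lemma 1(2) and Cauchy's estimates therefore give, for bounded orders $k,l$,

$$
\|\partial_\sigma^k\partial_b^l\varphi\|\le C\nu^k\mu^l,\qquad
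\|\partial_\sigma^k\partial_b^lR\|\le C\lambda^2\nu^k\mu^l,\qquad
|\partial_\sigma^k\partial_b^2e|\le C\nu^k\sigma^{-6}\lambda^4 . \tag{A.2}
$$

The last bound uses that $V(w_0)$ is affine in $b$ when $w_0$ is held fixed. If $w_0=0$, then also

$$
|\partial_\sigma^k\partial_be|\le C\nu^k\sigma^{-3}\lambda. \tag{A.3}
$$

These bounds increase with $\lambda$, so they also hold with $\lambda_j,\mu_j,\nu_j$.

Put $\Phi=\prod_j\varphi_j(\sigma,b_j(q))$ and $F_{\rm eff}=F_0+\sigma^3\sum_je_j(\sigma,b_j(q))$. Since $\Phi$ is real and normalized for each $q$, the map $\chi\mapsto\Phi\chi$ is an isometry, and

$$
E_F(\sigma,\Phi\chi)=E_{F_{\rm eff}}(\sigma,\chi)+\tfrac12\sigma^3\|(\nabla_q\Phi)\chi\|^2 . \tag{A.4}
$$

**Lemma 2.** Suppose $\sum_j\nu_j\lambda_j^2\le1$ and $\sum_jM\mu_j\le1$ on an interval of $\sigma$. Let unit vectors $\psi$ and $\chi$ evolve under $F$ and under an objective $\tilde F(\sigma,q)$, respectively. Over this interval, $\operatorname{dist}(\psi,\Phi\chi)$ grows by at most

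$$
C\int\sigma^{-3}\operatorname{osc}(F_{\rm eff}-\tilde F)\,d\sigma+C\,\mathrm{Err},
$$

where

$$
\mathrm{Err}=\sum_j\Big[\sup\nu_j\lambda_j^2+\int\Big(\nu_j^3\lambda_j^4+M\mu_j\big(1+\nu_j^2\lambda_j^2+\|\nabla\chi\|\big)\Big)d\sigma\Big].
$$

*Proof.* We use two terms of the usual adiabatic expansion [18]. Drop the index $j$, and let a dot denote $-\partial_\sigma$. Define

$$
\varphi_1=iR\dot\varphi,\qquad \varphi_2=-R\,(R\dot\varphi)^{\cdot},\qquad \gamma=-\langle\dot\varphi,R\dot\varphi\rangle,\qquad \tilde\varphi=\varphi+\varphi_1+\varphi_2 .
$$

Since $\dot\varphi\perp\varphi$ and $\langle\varphi,(R\dot\varphi)^{\cdot}\rangle=\gamma$, we get

$$
(h-e-\gamma)\tilde\varphi-i\dot{\tilde\varphi}=-\gamma(\varphi_1+\varphi_2)-i\dot\varphi_2=:r .
$$

By (A.2),

$$
\|\tilde\varphi-\varphi\|\le C\nu\lambda^2,\qquad \|r\|\le C\nu^3\lambda^4,\qquad \|\partial_b^l\tilde\varphi\|\le C\mu^l,\qquad |\partial_b\gamma|\le C\mu\nu^2\lambda^2 .
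$$

Let $\tilde\Phi=\prod_j\tilde\varphi_j$. All its partial products have norm at most $C$, by the first hypothesis. Substituting $\tilde\Phi\chi$ into (A.1) leaves

$$
\Big[\sigma^{-3}(F_{\rm eff}-\tilde F)+\sum_j\gamma_j\Big]\tilde\Phi\chi+\sum_jr_j\prod_{i\ne j}\tilde\varphi_i\,\chi-\nabla_q\tilde\Phi\cdot\nabla\chi-\tfrac12(\Delta_q\tilde\Phi)\chi .
$$

The bracket is real, so only its oscillation counts in (F2). We have $\operatorname{osc}\gamma_j\le CM\mu_j\nu_j^2\lambda_j^2$. By the second hypothesis, $\nabla_q\tilde\Phi$ and $\Delta_q\tilde\Phi$ have norm at most $C\sum_jM\mu_j$ for each $q$. Apply (F2), and replace $\tilde\Phi$ by $\Phi$ at the two endpoints. ∎

## B. Convergence of QHD on compiled objectives

### B.1 Pulse programs

**Definition 1.** A *pulse* is a pair $(\ell,I)$, where $\ell\in C^2(Q_n)$ is real and $I=[\sigma^-,\sigma^+]\subset(0,\infty)$. A *program* is a list of $m$ pulses, which may overlap. Its *output* $\chi_*$ is the state reached at $\sigma=0$ by evolving $S_n$, from any time before all the pulses, under

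$$
F_{\rm pulse}(\sigma,x)=-\sum_{k=1}^m\ell_k(x)^2\,\mathbf 1_{I_k}(\sigma).
$$

The output is defined up to a phase. The program has *size at most* $P$ if $n$, $m$, $\|\ell_k\|_{C^2}$, $\sigma_k^+$, $1/\sigma_k^-$ and $1/|I_k|$ are all at most $P$.

For an integer $P\ge2$, set

$$
\sigma_1=P^{-c_1},\qquad \kappa=\sigma_1^{5/2},\qquad \Lambda=\sigma_1^{-c_2},\qquad K=\Lambda^{c_3}.
$$

Here $c_1,c_2,c_3$ are sufficiently large absolute even integers, chosen in this order. Each pulse gets two indices $j=(k,\pm)$, with $\ell_j=\pm\ell_k$ and $I_j=I_k$. Put $B_j=\Lambda/|I_j|$ and $A_j=3B_jK^{1/3}/(2a)$. For $G\in C^2(Q_n)$, the *compiled objective* on $Q_{n+4m}$ is

$$
f(x,y,u)=\kappa G(x)+\sum_j\Big[\tfrac12\Lambda y_j^2+\big(B_j\sigma_j^-+\sqrt\Lambda\,\ell_j(x)\big)y_j+(K-A_jy_j)u_j\Big]. \tag{B.1}
$$

The choice of parameters gives $A_j\le K/2$ and

$$
f(x,y,u)\ge f(x,y,0)\ge\kappa G(x)+\frac1{2P}\sum_jB_jy_j . \tag{B.2}
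$$

In particular, $\min_{y,u}f=f(x,0,0)=\kappa G(x)$.

**Theorem 1.** Suppose the program has size at most $P$ and $\operatorname{osc}G\le P$. Let $\omega\in H_0^1(Q_n)$ be a unit vector with $\|\nabla\omega\|\le P$, and put $\eta=\langle G\rangle_\omega-\min G$. For all $t_0\le K^{-1/2}$, $T\ge K^{1/2}$ and $\epsilon>0$, QHD on $f$ satisfies

$$
\Pr\big[f(X_T)\le\min f+\kappa\epsilon\big]^{1/2}\ \ge\ |\langle\omega,\chi_*\rangle|-\sqrt{\frac{2\eta+1/P}{\epsilon}}-\frac1P .
$$

The same holds for any $C^2$ objective $f'$ with $\sup|f'-f|\le K^{-2}$.

*Proof.* Shift $G$ so that $\min G=\min f=0$. Let $\psi$ be the QHD state and put $\sigma_3=K^{-5/6}$. Propositions 1 and 2 below, together with unitarity, give a unit vector $\Omega$ such that

$$
|\langle\Omega,\psi(\sigma_3)\rangle|\ge|\langle\omega,\chi_*\rangle|-\frac1{2P},\qquad E_f(\sigma_3,\Omega)\le\kappa\Big(2\eta+\frac1{2P}\Big).
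$$

Evolve $\Omega$ under $f$ until $\sigma=T^{-2}\le\sigma_3$. Its overlap with $\psi$ is constant, and its energy does not increase, by (F1). Let $\Pi$ be multiplication by the indicator of $\{f\le\kappa\epsilon\}$. Markov's inequality gives $\|(1-\Pi)\Omega\|^2\le(2\eta+1/P)/\epsilon$. The claim follows from $|\langle\Omega,\psi\rangle|\le\|\Pi\psi\|+\|(1-\Pi)\Omega\|$.

Replacing $f$ by $f'$ changes $\psi(\sigma_3)$ by at most $K^{-2}\sigma_3^{-2}=K^{-1/3}$. It changes the energy of $\Omega$ above the minimum by at most $2K^{-2}$. Both changes fit within the slack above, and we then evolve under $f'$. ∎

### B.2 Scales of the clocks and mediators

For the rest of Section B, $\min G=0$ and $\sigma_2=\Lambda^{-5/6}$. The symbol $\lesssim$ hides a factor $\sigma_1^{-C}$, and $\lesssim_\Lambda$ hides a factor $\Lambda^C$. Neither hidden exponent depends on $c_2$ or $c_3$. So bounds of the form $\lesssim\Lambda^{-c}$ and $\lesssim_\Lambda K^{-c}$ are negligible compared with $\kappa/P$.

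Write $f_0(x,y)=f(x,y,0)$. We apply Section A.3 in two ways.

**Clocks.** In $f$, take the $u_j$ as fast variables. Then $\Gamma=v_j=0$, $b_j=K-A_jy_j\in[K/2,K]$ and $M\lesssim_\Lambda K^{1/3}$. Denote the ground state and energy by $\Phi^u$ and $e^u$. Up to a function of $\sigma$, the effective objective is

$$
F_2=f_0+\sigma^3\sum_j\big[e^u(\sigma,K-A_jy_j)-e^u(\sigma,K)\big].
$$

**Mediators.** In the objective

$$
F_1=f_0-\sigma\sum_jB_jy_j,
$$

take the $y_j$ as fast variables. Then $\Gamma=\Lambda$, $v_j=B_j$ and $b_j=b_j^\circ+\sqrt\Lambda\,\ell_j$, where $b_j^\circ=B_j\sigma_j^-$. We use $J_j=b_j^\circ+[-P\sqrt\Lambda,P\sqrt\Lambda]$ and $M\lesssim\sqrt\Lambda$. Denote the ground state by $\Phi^y$. Up to a function of $\sigma$, the effective objective is $F_3=\kappa G+\sigma^3\sum_k\Theta_k$, where

$$
\Theta_k=e_k(\sigma,b_k^\circ+\sqrt\Lambda\,\ell_k)+e_k(\sigma,b_k^\circ-\sqrt\Lambda\,\ell_k)-2e_k(\sigma,b_k^\circ).
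$$

By (A.2),

$$
|\Theta_k|\lesssim\Lambda\sigma^{-6}\lambda_k^4,\qquad |\partial_\sigma\Theta_k|\lesssim\nu_k\Lambda\sigma^{-6}\lambda_k^4 . \tag{B.3}
$$

For $b\in J_j$, the unconstrained minimizer of a mediator's potential is

$$
z=(\sigma-\sigma_j^-)/|I_j|+O(P/\sqrt\Lambda).
$$

The slope $p$ equals $\sigma^{-3}\Lambda$ times the distance from $z$ to $[0,1]$. We always have $\lambda_j\le\sigma^{3/4}\Lambda^{-1/4}$. If $\sigma$ has distance $D\ge\Lambda^{-1/8}$ from $I_j$, then also

$$
\lambda_j^3\lesssim\sigma^3/(\Lambda D). \tag{B.4}
$$

This gives the following upper bounds. The first row holds up to absolute constants, and the others hold in the sense of $\lesssim$.

| Variables | Range | $\lambda_j$ | $\mu_j$ | $\nu_j$ |
|---|---|---|---|---|
| clocks | all $\sigma$ | $\min(1,\sigma K^{-1/3})$ | $\min(\sigma^{-3},K^{-1})$ | $\sigma^{-1}$ |
| mediators | $\sigma\ge2P$ | $\min(1,\sigma^{2/3}\Lambda^{-1/3})$ | $\min(\sigma^{-3},(\Lambda\sigma)^{-1})$ | $\sigma^{-1}$ |
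| mediators | $\sigma_1\le\sigma\le2P$ | $\Lambda^{-1/4}$ | $\Lambda^{-3/4}$ | $\Lambda^{1/4}$ |
| mediators | $\sigma\le\sigma_1$ | $\sigma\Lambda^{-1/3}$ | $\Lambda^{-1}$ | $\sigma^{-1}$ |

Both hypotheses of Lemma 2 hold in every row.

### B.3 QHD executes the program

**Proposition 1.** Let $\Omega_1=\Phi^u\Phi^y\omega$, with both ground states taken at $\sigma_1$. Then $|\langle\Omega_1,\psi(\sigma_1)\rangle|\ge|\langle\omega,\chi_*\rangle|-1/(4P)$.

*Proof.* At the initial time $\sigma_0=t_0^{-2}\ge K$, each fast variable has potential at most $1/K$ in absolute value. By bounded perturbation theory, its ground state is within $C/K$ of the sine state.

*Step 1: the clocks.* We claim that

$$
\int_{\sigma_2}^\infty\sigma^{-3}\operatorname{osc}(F_2-F_1)\,d\sigma\lesssim_\Lambda K^{-1/6}. \tag{B.5}
$$

For $\sigma\ge K^{1/4}$, use $0\le\partial_be^u=\sigma^{-3}\langle u\rangle\le\sigma^{-3}$. The integrand is at most $\sum_j(A_j\sigma^{-3}+B_j\sigma^{-2})$, so this range contributes $\lesssim_\Lambda K^{-1/6}$. For $\sigma\le K^{1/4}$ we have $\beta\ge K^{1/4}/2$. Lemma 1(3) and the definition of $A_j$ give

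$$
\begin{aligned}
e^u(\sigma,K-A_jy)&=a\sigma^{-2}(K-A_jy)^{2/3}+O(K^{-1/2})\\
&=\sigma^{-2}\big(aK^{2/3}-B_jy+O(A_j^2K^{-4/3})\big)+O(K^{-1/2}).
\end{aligned}
$$

This range contributes $\lesssim_\Lambda K^{-1/4}$, which proves (B.5).

Let $\xi$ evolve under $F_1$ from the sine state at $\sigma_0$. By the last statement of (F1), $\|\nabla\xi\|\lesssim_\Lambda1$ for $\sigma\ge\sigma_1$. The first row of the table gives $\mathrm{Err}\lesssim_\Lambda K^{-1/3}$. By Lemma 2, $\operatorname{dist}(\psi,\Phi^u\xi)\lesssim_\Lambda K^{-1/6}$ at $\sigma_1$.

*Step 2: the mediators.* We compare $\Theta_k$ with $-\sigma^{-3}\ell_k^2\mathbf 1_{I_k}$ for $\sigma\ge\sigma_1$.

* Within $\Lambda^{-1/8}$ of an endpoint of $I_k$, both are $\lesssim1$, by (B.3). This set has measure at most $4\Lambda^{-1/8}$.
* Elsewhere outside $I_k$, (B.3) and (B.4) give $|\Theta_k|\lesssim\Lambda^{-1/3}D^{-4/3}\sigma^{-2}\le\Lambda^{-1/6}\sigma^{-2}$.
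* Elsewhere inside $I_k$, the point $z$ is interior, at distance at least $\Lambda^{-1/8}/(2P)$ from both walls. By Lemma 1(3),
$$
e_k(\sigma,b)=-\frac{(b-B_k\sigma)^2}{2\Lambda\sigma^3}+\frac12\sqrt{\Lambda/\sigma^3}+O(\Lambda^{-1}).
$$
Taking the second difference gives $\Theta_k=-\sigma^{-3}\ell_k^2+O(\Lambda^{-1})$.

Hence $\int_{\sigma_1}^\infty\sigma^{-3}\operatorname{osc}(F_3-\kappa G-F_{\rm pulse})\,d\sigma\lesssim\Lambda^{-1/8}$.

Let $\chi$ evolve under $\kappa G+F_{\rm pulse}$ from $S_n$ at $\sigma_0$. By (F1), $\|\nabla\chi\|\lesssim1$ for $\sigma\ge\sigma_1$. The second row of the table contributes $\lesssim\Lambda^{-1/2}\log\Lambda$ to $\mathrm{Err}$, and the third contributes $\lesssim\Lambda^{-1/4}$. By Lemma 2, $\operatorname{dist}(\xi,\Phi^y\chi)\lesssim\Lambda^{-1/8}$ at $\sigma_1$.

*Step 3: the weak objective.* Removing $\kappa G$ changes $\chi(\sigma_1)$ by at most $\kappa P\sigma_1^{-2}=P\sigma_1^{1/2}$. What remains is $U_{\sigma_1}^{-1}\chi_*$, because all pulses have ended. By (F3), $\|U_{\sigma_1}\omega-\omega\|\le P\sigma_1^{1/2}$. Therefore

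$$
|\langle\omega,\chi(\sigma_1)\rangle|\ge|\langle\omega,\chi_*\rangle|-2P\sigma_1^{1/2}.
$$

Multiplication by $\Phi^u\Phi^y$ is an isometry, so the three steps prove the claim. ∎

### B.4 The descent phase

**Proposition 2.** Evolve $\Omega_1$ under $f$ from $\sigma_1$ to $\sigma_3$. The result is within $1/(4P)$ of a unit vector $\Omega$ with $E_f(\sigma_3,\Omega)\le\kappa(2\eta+1/(2P))$.

*Proof.* Let $\sigma\le\sigma_1$ throughout. Every fast variable now has $w_0=0$. By (A.3) and $A_jK^{-1/3}\le CB_j$,

$$
|F_2-f_0|\le C\sigma\sum_jB_jy_j,\qquad |\partial_\sigma F_2|\le C\sum_jB_jy_j .
$$

By (B.2), $\sum_jB_jy_j\le2Pf_0$. Since $P\sigma_1$ is small, (F1) and Grönwall's inequality give

$$
0.9f_0\le F_1,F_2\le1.1f_0,\quad\text{and } E_{F_2}\text{ grows by a factor of at most }1.1\text{ under }F_2. \tag{B.6}
$$

*Step 1: drain the mediators.* Put $E_0=\kappa\eta+\frac12\sigma_1^3P^2$, which bounds $E_{\kappa G}(\sigma_1,\omega)$. Let $\omega(\sigma)$ evolve under $F_3$ from $\omega$ at $\sigma_1$. By (B.3) and the last row of the table,

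$$
|F_3-\kappa G|+|\partial_\sigma F_3|\lesssim\Lambda^{-1/3}.
$$

Hence $E_{\kappa G}(\sigma,\omega(\sigma))-E_0\lesssim\Lambda^{-1/3}$, and in particular $\|\nabla\omega(\sigma)\|\lesssim\sigma^{-3/2}$. On $[\sigma_2,\sigma_1]$, Lemma 2 with $\tilde F=F_3$ has no potential error, and

$$
\mathrm{Err}\lesssim\Lambda^{-1/2}\sigma_2^{-1/2}=\Lambda^{-1/12}.
$$

Let $\zeta$ evolve under $F_2$ from $\Phi^y\omega$ at $\sigma_1$. By the last bound and (B.5), $\zeta(\sigma_2)$ is at negligible distance from $\tilde\zeta:=\Phi^y\omega(\sigma_2)$.

Each mediator has $\alpha,p\lesssim\Lambda\sigma^{-3}$. Lemma 1(1) gives $0\le\sigma^3e_j\lesssim\sigma\Lambda^{2/3}$, and this bound equals $\Lambda^{-1/6}$ at $\sigma_2$. By (A.4),

$$
E_{F_1}(\sigma_2,\tilde\zeta)-E_0\lesssim\Lambda^{-1/6}.
$$

*Step 2: drain the clocks.* Continue $\tilde\zeta$ under $F_2$ from $\sigma_2$. Its distance from $\zeta$ stays constant. By (B.6),

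$$
E_{F_2}(\sigma_3,\tilde\zeta)-2E_0\lesssim\Lambda^{-1/6}.
$$

By (A.4), the initial energy of $\zeta$ is $\lesssim_\Lambda1$. Thus (B.6) gives $\|\nabla\zeta\|\lesssim_\Lambda\sigma^{-3/2}$. Apply Lemma 2 to the clocks on $[\sigma_3,\sigma_1]$, with $\tilde F=F_2$ and slow state $\zeta$. There is no potential error, and

$$
\mathrm{Err}\lesssim_\Lambda K^{-2/3}\sigma_3^{-1/2}=K^{-1/4}.
$$

So at $\sigma_3$, the evolution of $\Omega_1$ is at negligible distance from $\Omega:=\Phi^u\tilde\zeta(\sigma_3)$.

Finally, $\sigma_3^3e^u(\sigma_3,K)\le C\sigma_3K^{2/3}=CK^{-1/6}$. By (A.4), $E_f(\sigma_3,\Omega)$ is at most $2E_0$ plus a negligible term. Since $2E_0=\kappa(2\eta+P^2\sigma_1^{1/2})$, the claim follows. ∎

## C. Universality of QHD for quadratic programming

### C.1 Short pulses

A *kick* at time $s>0$ is instantaneous multiplication by $e^{i\ell^2}$.

**Lemma 3.** Let $g^{-2}=\int_s^{s+\theta}\sigma^{-3}d\sigma$ and $v\in H^2\cap H_0^1$. Evolution across the pulse $(g\ell,[s,s+\theta])$ maps $U_\theta^{-1}v$ to within $Cn\theta(1+\|\ell\|_{C^2})^4\|v\|_{H^2}$ of $e^{i\ell^2}v$.

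*Proof.* By (F3), we may replace $U_\theta^{-1}v$ by $v$. Put $\tau(\sigma)=g^2\int_\sigma^{s+\theta}r^{-3}dr\in[0,1]$. The function $e^{i\tau\ell^2}v$ solves (A.1) up to the remainder $\frac12\Delta(e^{i\tau\ell^2}v)$. Apply (F2). ∎

### C.2 Compiling a circuit

**Theorem 2.** Let $G$ be a quadratic polynomial on $Q_n$ with integer coefficients of modulus at most $W$. Suppose a circuit of $N$ one- and two-qubit gates outputs $z\in\{0,1\}^n$, and $z$ is a global minimizer of $G$ with probability $p$. Let $0<\delta<1$.

In classical time $\mathrm{poly}(n,W,N,1/\delta)$ one can construct a rational quadratic polynomial $f$ on $Q_d$ and numbers $\kappa,T_0>0$ with the following properties.

1. The numbers $d$, $1/\kappa$, $T_0$, and the numerators and denominators of the coefficients of $f$, are at most $\mathrm{poly}(n,W,N,1/\delta)$.
2. The minimum of $f(x,\cdot)$ over its last $d-n$ variables is $\kappa G(x)$.
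3. If the Hessian of $G$ has at most $s$ nonzero entries per row, then that of $f$ has at most $s+O(1)$.
4. For all $t_0\le1/T_0$ and $T\ge T_0$, QHD satisfies $\Pr[f(X_T)\le\min f+\kappa\delta]\ge p-\delta$.

*Proof.* After each gate, swap its qubits onto fresh ones, as in [11], so that every qubit meets $O(1)$ gates. Decompose each gate into $O(1)$ rotations generated by $Z_i$, $Y_i$ and $Z_iZ_j$. Let the new circuit have $n'$ qubits and $N'$ gates, with the output on the first $n$ qubits. Regard $G$ as a function on $Q_{n'}$.

*Encoding.* On $[0,1]$, the operator $U_\theta$ multiplies $\sin(k\pi x)$ by $e^{-i\pi^2k^2\theta/2}$. Let $\mathsf X$ be the reflection $x\mapsto1-x$. It acts as $+1$ for odd $k$ and as $-1$ for even $k$. Hence

$$
U_{4/\pi}=1,\qquad U_{1/\pi}=e^{-i\pi/4}e^{-i\pi\mathsf X/4}.
$$

Let $w$ be a unit vector in $H^2\cap H_0^1$ supported in $[0,\rho]$, where $\rho<1/2$. Encode $|0\rangle$ as $w$ and $|1\rangle$ as $\mathsf Xw$. Then $\mathsf X$ acts on the code as the Pauli operator $X$.

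*Preparation.* Put $s_0=4(N'+1)/\pi$, and let $K_0\gg s_0$. For each $i$, use the pulse

$$
\big(K_0^2/2-x_i/K_0,\ [s_0,K_0]\big).
$$

Up to a constant, its objective is $K_0x_i-x_i^2/K_0^2$. By (F2), dropping the quadratic terms costs at most $n'/K_0^2$.

Apply Lemma 2 with no slow variables, $\Gamma=v_j=M=0$ and $b_j=K_0$. At $\sigma=K_0$ each ground state is within $C/K_0^2$ of the sine state. The bounds for clocks then show that the state at $s_0$ is within $Cn'K_0^{-1/3}$ of $\varphi^{\otimes n'}$, where $\langle x\rangle_\varphi\le Cs_0K_0^{-1/3}$.

Define $w$ by cutting $\varphi$ off smoothly between $\rho/2$ and $\rho$ and normalizing. Markov's inequality gives $\|w-\varphi\|^2\le Cs_0K_0^{-1/3}/\rho$. The eigenvalue equation gives $\|w\|_{H^2}\le\mathrm{poly}(K_0,1/\rho)$. Every encoded state has $H^2$ norm at most $n'\|w\|_{H^2}$.

*Gates.* Let $\vartheta\in[0,2\pi]$. A kick with $\ell=\sqrt\vartheta\,x_i$ or $\ell=\sqrt\vartheta\,(x_i-x_j)$ acts on the code, up to error $C\rho$, as $e^{i\vartheta z_i}$ or $e^{i\vartheta(z_i-z_j)^2}$. Up to phases, these are all the $Z_i$ and $Z_iZ_j$ rotations. Conjugating the first by $U_{1/\pi}$ gives all the $Y_i$ rotations.

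Apply the kick $D_k$ for gate $k$ at time $s_k=4(N'+1-k)/\pi$, increased by $1/\pi$ if the gate is a $Y$ rotation. Since $U_{s_0}=1$, the evolution from $s_0$ to $0$ is the ordered product of the operators $U_{s_k}D_kU_{s_k}^{-1}$. On the code, this equals the circuit up to error $CN'\rho$.

Replace each kick by a pulse of length $\theta$. We apply Lemma 3 to the ideal encoded state at each step, and the errors add by unitarity. Choose $\rho=c\delta^3/(n^2WN')$, then $K_0$ polynomially large, and then $\theta$ polynomially small. The resulting program has polynomial size. Its output $\chi_*$ is within $\delta/10$ of the encoded output state of the circuit.

*Descent.* We may assume $p>0$. Project that output state onto the strings whose first $n$ bits minimize $G$, normalize it, and let $\omega$ be its encoding. Then

$$
|\langle\omega,\chi_*\rangle|\ge\sqrt p-\delta/10,\qquad \eta\le Cn^2W\rho,
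$$

and $\|\nabla\omega\|$ is polynomially bounded. Apply Theorem 1 with $\epsilon=\delta$ and $P$ a sufficiently large polynomial. The square root of the success probability is at least $\sqrt p-\delta/2$. This gives property 4 with $T_0=K^{1/2}$.

Every $\ell_k$ is affine, so (B.1) is quadratic. Round its coefficients to multiples of $K^{-3}$, as Theorem 1 permits. This leaves $\kappa G$ unchanged and keeps each added bracket nonnegative, which gives properties 1 and 2. Each $x_i$ meets $O(1)$ mediators, and each mediator meets one clock and at most two of the $x_i$. This gives property 3. ∎

The construction uses only $G$ and the gates of the circuit. It does not require a minimizer or the minimum value.

**Corollary 1.** An NP search problem is solvable in quantum polynomial time if and only if it reduces, in classical polynomial time, to running QHD with polynomially bounded parameters on box-constrained QPs with $O(1)$ nonzero Hessian entries per row.

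Moreover, there is an explicit family of such QPs that QHD minimizes to a specified inverse-polynomial accuracy, in polynomial time and with probability at least $0.99$. No randomized polynomial-time classical algorithm does the same, unless integers can be factored in randomized polynomial time.

*Proof.* Write the verifier as a NAND circuit of bounded fan-out. For each gate $z_3=\mathrm{NAND}(z_1,z_2)$, add the penalty

$$
z_1z_2-2(z_1+z_2)(1-z_3)+3(1-z_3),
$$

and add $1-z_{\rm out}$ for the output wire. The sum $G$ is sparse and multilinear. It vanishes at vertices that describe accepting computations and is at least $1$ at all other vertices.

Amplify the quantum algorithm, and let it also compute the wire values. Apply Theorem 2 with $\delta=1/200$. A point with $f\le\kappa/2$ has $G(x)\le1/2$. By multilinearity, $x$ can be rounded one coordinate at a time without increasing $G$, and the resulting vertex contains a witness. The converse implication is Proposition 3. The last statement follows by using Shor's algorithm [19]. ∎

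## D. Quantum and classical algorithms for smooth objectives

**Theorem 3.** There are absolute constants $c,C,d_0$ with the following property. For all $d\ge d_0$ and $L\ge d^C$, there are $\varepsilon\ge1/L$ and a family $\mathcal F$ of smooth functions on $Q_d$ with $\|f\|_{C^2}\le L$ such that:

1. For all $f\in\mathcal F$, $t_0\le1/L$ and $T\ge L$, QHD satisfies $\Pr[f(X_T)\le\min f+\varepsilon]\ge0.99$.
2. Any randomized classical algorithm that finds such a point with probability at least $1/2$ for every $f\in\mathcal F$ makes at least $L^{cd}$ queries. This holds even if a query returns all derivatives of $f$ at a point.

*Proof.* Let $r$ be even and put $N=r^n$, where $n$ is larger than an absolute constant. Choose $h>0$ so that $1/(rh)$ is an integer at least $2$.

*Encoding.* Divide $Q_n$ into cells of side $h$. Give each cell a class in $\mathbb Z_r^n$ by reducing its index modulo $r$.

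Put $\gamma=10^{-8}/n$. Choose smooth $g,\tilde g:[0,1]\to[0,1]$ whose derivatives of order $k\le2$ are $O(\gamma^{-k})$. The function $g$ equals $1$ on $[3\gamma,1-3\gamma]$ and is supported in $[2\gamma,1-2\gamma]$. The function $\tilde g$ equals $1$ on the latter interval and is supported in $[\gamma,1-\gamma]$.

Let $g_j$ be the sum, over all cells of class $j$, of rescaled copies of $g^{\otimes n}$. Define $\tilde g_j$ likewise. The vectors $|j\rangle=g_j/\|g_j\|$ are orthonormal and $rh$-periodic in each variable. Their uniform superposition $|+\rangle$ is within $10^{-3}$ of the constant function $1$. Every unit vector $v$ in their span has $\|\partial_iv\|\le Cn/h$.

We encode a periodic function $v$ as $S_nv$. This is an isometry, because $\cos2\pi x_i$ integrates to zero against $rh$-periodic functions. For the same reason, $\|(\partial_iS_n)v\|=\pi\|v\|$. If $v$ follows the periodic free evolution, then $S_nv$ follows the Dirichlet free evolution up to a scalar and the remainder $\nabla S_n\cdot\nabla v$. This remainder has norm at most $Cn^2/h$.

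*Gates.* Periodic free evolution for time $\theta_0=rh^2/(2\pi)$ multiplies the mode $e^{2\pi ikx/(rh)}$ by $e^{-i\pi k^2/r}$. This multiplier has period $r$ in $k$. The evolution is therefore a combination of translations by $lh$, with coefficients

$$
\frac1r\sum_{k\bmod r}e^{-i\pi k^2/r+2\pi ikl/r}=\frac{e^{i\pi l^2/r}}r\sum_{k\bmod r}e^{-i\pi k^2/r}.
$$

These coefficients all have the same modulus. On the span of the $|j\rangle$, the evolution is thus a unitary matrix $\mathsf T$ with $|\mathsf T_{jk}|=N^{-1/2}$ and $\mathsf T^{2r}=1$.

A kick with $\ell=\sum_j\sqrt{\vartheta_j}\,\tilde g_j$, where $\vartheta_j\in[0,2\pi)$, acts exactly as $\operatorname{diag}(e^{i\vartheta_j})$. We realize $\mathsf T$, $\mathsf T^{-1}$ and $1$ by waiting for times $\theta_0$, $(2r-1)\theta_0$ and $2r\theta_0$. The last wait separates consecutive kicks. By (F2), each wait costs at most $Cr^2n^2h$.

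Take $h$ of order $c/(rn)^2$ and apply Lemma 3. Any word of bounded length in $\mathsf T^{\pm1}$ and diagonal unitaries, applied to $|+\rangle$, is then realized within $2\cdot10^{-3}$ by a program with $O(1)$ pulses and size $\mathrm{poly}(n,r)$. The pulse intervals and the size bound do not depend on the diagonal entries.

*Instances.* Draw $j_*$ uniformly from $\mathbb Z_r^n$. Independently, draw a standard complex Gaussian vector $\mathsf a\in\mathbb C^N$. Put

$$
\mathsf b=\mathsf T\mathsf a,\qquad \mathsf c_k=\sqrt N\,\mathsf T_{j_*k}\mathsf b_k,\qquad D_1=\operatorname{diag}\frac{\mathsf a_k}{|\mathsf a_k|},\qquad D_2=\operatorname{diag}\frac{\overline{\mathsf c_k}}{|\mathsf c_k|},
$$

and let $\mathcal A=\mathsf TD_2\mathsf TD_1$. Write $\hat{\mathsf a}_k=\mathsf a_k/(\sqrt N|\mathsf a_k|)$, and define $\hat{\mathsf b}$ likewise. Then

$$
\langle j_*|\mathcal A|+\rangle=\langle\hat{\mathsf b},\mathsf T\hat{\mathsf a}\rangle .
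$$

The real angle between $\hat{\mathsf a}$ and $\mathsf a$ has cosine $\sum_k|\mathsf a_k|/(\sqrt N\|\mathsf a\|)$. This tends in probability to $\sqrt\pi/2>\cos(\pi/6)$. The same holds for $\mathsf b$. So with probability at least $1/2$, both angles are at most $\pi/6$. Call such a draw *good*. For a good draw, the triangle inequality for angles gives $|\langle j_*|\mathcal A|+\rangle|\ge1/2$.

Let $Z_+$ and $Z_*$ multiply $|+\rangle$ and $|j_*\rangle$, respectively, by $e^{i\pi/3}$, and fix the orthogonal complements. Replacing $\mathcal A$ by $\mathcal AZ_+\mathcal A^{-1}Z_*\mathcal A$ cubes the failure probability [20]. Three rounds reduce it to at most $(3/4)^{27}<10^{-3}$. Since $|+\rangle=D_0\mathsf T|0\rangle$ for a fixed diagonal unitary $D_0$, the result is a word of bounded length. We realize it with a fixed number $m$ of pulses.

Take $n=d-4m$, $G=1-\tilde g_{j_*}$ and $\omega=S_n|j_*\rangle$. Then $\eta=0$ and $|\langle\omega,\chi_*\rangle|\ge0.997$. Let $\mathcal F$ consist of the objectives (B.1) for good draws, with one common, sufficiently large $P=\mathrm{poly}(d,r)$. By Theorem 1, QHD reaches accuracy $\varepsilon=\kappa/2$ with probability at least $0.99$.

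The quantities $\|f\|_{C^2}$, $K$ and $1/\varepsilon$ are at most $(dr)^{C'}$, for an absolute constant $C'$. Choose the largest even $r$ with $(dr)^{C'}\le L$. This proves part 1. For $L\ge d^{4C'}$ we also have $r\ge L^{1/(2C')}$.

*Classical lower bound.* We use a Gaussian comparison in the manner of [14]. Near any query point, $f$ is determined by $\mathsf a_k$, $\mathsf c_k$ and the truth value of $k=j_*$, where $k$ is the class of a cell containing the point's $x$ component. By (B.2), a successful output lies in a cell of class $j_*$.

Count the output as a query, so that a successful algorithm must hit $j_*$ within its $q$ queries. The probability of a hit is unchanged if every test of $k=j_*$ is answered negatively. After fixing its randomness, the algorithm adaptively reads at most $2q$ distinct coordinates of $(\mathsf a,\mathsf c)$. We may assume $q\le\sqrt N/4$.

Fix $j_*$. The coordinates are jointly circular Gaussian, with unit variances and with covariances of modulus at most $N^{-1/2}$. Let $\mathsf w$ be the earlier answers, $\Sigma$ their covariance matrix, and $v$ their covariances with the next coordinate. Then $\|\Sigma^{-1}\|\le2$ and $\|v\|^2\le2q/N$. The choice of coordinates depends only on $\mathsf w$. Hence the next answer is conditionally Gaussian, with mean $v^*\Sigma^{-1}\mathsf w$ and variance $1-v^*\Sigma^{-1}v$.

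Compare this with independent standard Gaussian answers. The relative entropy of a standard Gaussian from the conditional law above is at most $C(q/N)(1+\|\mathsf w\|^2)$. For independent answers, $\mathbb E\|\mathsf w\|^2\le2q$. By the chain rule and Pinsker's inequality, the two transcripts differ by at most $C(q^3/N)^{1/2}$ in total variation.

With independent answers, the probability of hitting a uniform $j_*$ is at most $q/N$. So the true probability of a hit is at most $C(q^3/N)^{1/2}$. An algorithm as in part 2 hits with probability at least $1/4$. Therefore $q\ge cN^{1/3}=c\,r^{(d-4m)/3}$, which proves part 2 for large $d_0$ and small $c$. ∎

**Remark 2.** A grid of spacing $\varepsilon/(dL)$ solves every problem with $\|f\|_{C^2}\le L$ using $L^{O(d)}$ queries. So only the constant $c$ in part 2 can be improved.

## E. Cost on a digital quantum computer

Sharper bounds for real-space simulation are given in [21]. The following estimate covers our boundary condition and is all we need.

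**Proposition 3.** Suppose $\|f\|_{C^2}$, $1/t_0$ and $T$ are at most $L$. Then $X_T$ can be sampled within total variation distance $\delta$ using $\mathrm{poly}(d,L,1/\delta)$ gates and quantum evaluation queries to $f$.

*Proof.* Here "poly" means polynomial in $d$ and $L$. By (F1), $\|\nabla\psi\|$ and $\|\nabla(f\psi)\|$ are at most poly throughout. By Duhamel's formula and (F3), a step of length $\theta$ applied to the exact state differs from $U_\theta\exp(-if\int\sigma^{-3}d\sigma)$ by at most $\theta^{3/2}\,\mathrm{poly}$.

Let $\Pi$ average over the cells of a grid of mesh $h$, so that $\|(1-\Pi)v\|\le h\|\nabla v\|$. It maps each sine mode with all indices at most $1/h$ to a multiple of the corresponding discrete sine mode. The other modes of $v$ have total norm at most $h\|\nabla v\|$.

Replace $U_\theta$ by the same multiplier on discrete sine modes, and replace $f$ by its values at the cell centers. Acting on $\Pi\psi$, each discrete step has error at most $(\theta^{3/2}+h)\,\mathrm{poly}$. The discrete steps are unitary, so the errors add. Choosing $\theta$ and then $h$ polynomially small makes the total error at most $c\delta$.

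Each step uses two queries and one explicit unitary of dimension $1/h$ per coordinate. At the end, measure the cell and output a uniform point in it. ∎
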